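# Squared Geodesic Distance Has Infinite Rank on Every Complete Curved Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local regression for a Riemannian metric replaces the squared geodesic distance by a finite sum of products of functions of the two endpoints. We ask when such a model can be exact, allowing any chart, any features and any finite number of terms. We prove that a complete Riemannian manifold admits an exact model near every point if and only if it is flat. No assumption is made on dimension, curvature, compactness, behavior at infinity or the signature of the kernel. For complete analytic metrics in dimension $n$, the local rank of the squared distance is therefore either $n+2$ or infinite. Completeness is essential, as a curved metric with quartic squared distance shows.

## 1 Introduction

Qiu and Dai (2023) estimate a Riemannian metric $G$ from responses whose mean is a squared geodesic distance. Write $\delta_0,\delta_1$ for the coordinates of two endpoints relative to a target point, and $\delta_{0-1}=\delta_0-\delta_1$. Their linear predictor comes from the expansion

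$$dist^2\approx \delta_{0-1}^i\delta_{0-1}^jG_{ij}+\delta_{0-1}^i\left(\delta_0^k\delta_0^l-\delta_1^k\delta_1^l\right)\Gamma^j_{kl}G_{ij}.$$

The omitted terms cause bias and force a shrinking bandwidth (Sections S5 and S6 of their supplement). One could keep more terms, change the chart, or replace monomials by learned features. Can any such choice remove the truncation error altogether? All of these choices lead to a model

$$dist(x,y)^2=\sum_{k=1}^r f_k(x)\,h_k(y),\qquad x,y\in U. \tag{1.1}$$

We show that flat manifolds are the only complete ones on which (1.1) holds near every point.

Balov (2008) studied the rank of analytic kernels, with squared geodesic distance as a motivating case. Feragen et al. (2015) and Jayasumana et al. (2015) showed that a complete manifold is Euclidean if all its geodesic Gaussian kernels are positive definite. Their hypothesis embeds the manifold in Hilbert space with distances preserved, so geodesics must be straight. Condition (1.1) only gives an embedding in a space with an indefinite quadratic form, where geodesics can bend (Example 3.3).

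Our problem turns out to concern manifolds without conjugate points. Flatness of such manifolds is known for tori (Burago and Ivanov, 1994), compactly supported perturbations of $\mathbb R^n$ (Croke, 1991), planes of Euclidean area growth (Bangert and Emmerich, 2013), and metrics that approach the Euclidean one sufficiently fast (Guillarmou et al., 2019). Here all control at infinity has to be derived from (1.1). To our knowledge, no earlier result obtains flatness from finite rank and completeness alone.

Several tools are borrowed. The embedding by Busemann functions and the Jacobian inequality follow Burago and Ivanov (1994, 2010). Writing volume as a constant form on a function space follows Ivanov (2002). A finite-dimensional span of Busemann functions was exploited for harmonic manifolds by Ranjan and Shah (2002). The induction over tangent cones is the dimension reduction of Federer (1970).

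Section 3 states the results and Section 4 discusses their limits. The proof occupies Sections 5–7.

## 2 Background and Notation

Throughout, $(\mathcal M,G)$ is a smooth connected Riemannian manifold of dimension $n\ge2$, without boundary. Write $K(x,y)=dist(x,y)^2$ and $K_y=K(\cdot,y)$. A ball is *small* if it is strongly convex and contains no pair of mutual cut points. The *rank* of $K$ on $U$ is the least $r$ in (1.1), or equivalently the dimension of the span of the functions $K_y|_U$, $y\in U$. A *line* is a distance-preserving image of $\mathbb R$.

We use four facts.

**(F1)** Semialgebraic sets and maps are closed under first-order definitions. A semialgebraic function of one variable has a convergent Puiseux expansion at infinity. A semialgebraic map between sets of equal dimension has finite fibers outside a set of smaller dimension (Bochnak et al., 1998). A compact semialgebraic set has a semialgebraic triangulation that is $C^1$ on each closed simplex (Ohmoto and Shiota, 2017). An $n$-dimensional semialgebraic set has $n$-volume $O(R^n)$ in balls of radius $R$ (Yomdin and Comte, 2004).

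**(F2)** A continuous function on $\mathbb R$ whose translates span a finite-dimensional space is an exponential polynomial (Anselone and Korevaar, 1964).

**(F3)** A closed connected Riemannian manifold with the mod 2 homology of a sphere, whose injectivity radius and diameter both equal $\pi$, is the unit sphere. This is the Berger–Kazdan–Weinstein–Yang theorem, combined with the Bott–Samelson theorem (Besse, 1978; Yang, 1980; see McKay, 2013, Section 3).

**(F4)** If $f:\mathbb R^n\to\mathbb R$ is 1-Lipschitz and $f(tv)=t$ for a unit vector $v$ and all real $t$, then $f(x)=v\cdot x$. Indeed, let $t\to\infty$ in $t-|x-tv|\le f(x)\le|x+tv|-t$.

## 3 Exact Linear Predictors

**Theorem 3.1** (finite rank forces flatness)**.** Let $\mathcal M$ be complete. Then every point has a neighborhood on which $dist^2$ has finite rank if and only if $\mathcal M$ is flat.

**Corollary 3.2** (full rank)**.** Let $\mathcal M$ be complete, real analytic and not flat, and let $U$ be any small ball. For every $k$, the matrix $\left(dist(x_i,y_j)^2\right)_{i,j\le k}$ is nonsingular for almost every $(x_1,\dots,x_k,y_1,\dots,y_k)\in U^{2k}$.

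On such a manifold, every predictor of the form (1.1) is misspecified on every window. In particular, the Taylor expansion of $dist^2$ terminates in no chart.

The next two examples show the roles of completeness and of the identity link.

**Example 3.3** (a terminating expansion)**.** On $\mathbb R^n\setminus\{0\}$ with $n\ge3$, take $G_{ij}=4|x|^2\delta_{ij}$. The function $u(x)=|x-y|^2|x+y|^2$ has squared Euclidean gradient $16|x|^2u$, so $|\nabla u|_G^2=4u$. Its zero at $y$ is isolated. Hence for nearby points

$$dist(x,y)^2=|x-y|^2\,|x+y|^2 .$$

Planes orthogonal to $x$ have curvature $-3/(4|x|^4)$. This metric is incomplete only at the origin.

**Example 3.4** (another link)**.** Let $G_H$ be the metric of hyperbolic space $H^{n-1}$, with $n\ge3$. The metric $dr^2+4\cosh^2r\,G_H$ is complete, and planes tangent to $H^{n-1}$ have nonconstant curvature $-1+3/(4\cosh^2r)$. Its distance satisfies

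$$\cosh dist=\cosh r\cosh r'\,\left(2\cosh^2dist_H-1\right)-\sinh r\sinh r'.$$

This kernel has finite rank, since $\cosh dist_H$ is bilinear in the hyperboloid model.

## 4 Limitations and Further Questions

Theorem 3.1 is qualitative. It gives no lower bound on the error of the best rank $r$ approximation in terms of curvature, which is what a choice of model size would require. We also do not classify the complete manifolds on which some other function of distance has finite rank. Example 3.4 shows that they need not be homogeneous.

## 5 Algebraic Structure

Assume that $\mathcal M$ is complete and $K$ has finite rank near every point. Both properties pass to the universal cover, so in Sections 5–7 we take $\mathcal M$ simply connected. Fix $o\in\mathcal M$ and identify $T_o\mathcal M$ with $\mathbb R^n$. Let $V$ be the span of the constants and all $K_y$, and put

$$\Lambda(v)=\tfrac12\left(K_o+|v|^2-K_{\exp_ov}\right)\in V .$$

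**Proposition 5.1** (algebraicity)**.** The space $V$ is finite-dimensional, every geodesic is a line, and $K$ is analytic. The graph of $\Lambda:\mathbb R^n\to V$ is a real algebraic set.

Define

$$B=\{b\in V: |\nabla b|\equiv1,\ b(o)=0\}.$$

Let $E$ be the space of restrictions to $B$ of linear functionals on $V$, with the supremum norm $\|\cdot\|$. Define $\Psi:\mathcal M\to E$ by $\Psi(x)(b)=b(x)$.

**Proposition 5.2** (Busemann embedding)**.**

(a) For every $x$, the map $b\mapsto\nabla b(x)$ is a homeomorphism from $B$ onto the unit sphere of $T_x\mathcal M$.

(b) We have $\|\Psi(x)-\Psi(y)\|=dist(x,y)$, and $\Psi(\mathcal M)$ is closed and semialgebraic.

(c) An element of $E$ that vanishes on a nonempty open subset of $B$ is zero.

### 5.1 Proofs

*Proof of Proposition 5.1.*

**Analyticity.** Let $U$ be a small ball on which $K$ has finite rank. Let $u_1,\dots,u_r$ be a basis of $V_U=\operatorname{span}\{K_y|_U:y\in U\}$. By symmetry, $K(x,y)=\sum c_{ij}u_i(x)u_j(y)$ with $(c_{ij})$ symmetric and invertible. The inverse matrix defines a bilinear form $\beta$ on $V_U$ with $\beta(K_x,K_y)=K(x,y)$.

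The map $\Phi(y)=K_y$ is an immersion, because the mixed Hessian of $K$ on the diagonal is $-2G$. Its image satisfies the equations

$$|\nabla u(x)|^2=4u(x),\qquad x\in U, \tag{5.1}$$

which are quadratic in $u\in V_U$. Their linearization at $K_p$ is $\langle\nabla K_p,\nabla w\rangle=2w$. Along a unit speed geodesic from $p$, this reads $t\,\partial_tw=w$. A solution $w$ is therefore determined by $dw_p$. The solution space contains the image of $d\Phi_p$, so it has dimension exactly $n$.

Choose $r-n$ of the equations with independent differentials at $K_p$. They cut out an $n$-dimensional analytic submanifold, which locally coincides with the image of $\Phi$. In the resulting coordinates, $K=\beta(\Phi,\Phi)$ and $G$ are analytic. Normal charts thus form an analytic atlas.

**Continuation.** By analyticity, restriction $V_U\to V_{U'}$ is an isomorphism for small balls $U'\subset U$. The $u_i$ therefore continue along all paths, and they extend to the simply connected $\mathcal M$. The kernel $\widetilde K=\sum c_{ij}u_i\otimes u_j$ satisfies $\widetilde K(x,\exp_xv)=|v|^2$ on an open subset of $T\mathcal M$. By completeness and analyticity, it does so everywhere.

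All geodesic segments with the same endpoints then have the same length. So every geodesic is a line, $\widetilde K=K$, and each $\exp_x$ is a diffeomorphism.

**Algebraicity.** Let $V_1\subset V$ consist of the functions of at most linear growth. It contains every $K_y-K_o$. We claim that the only solutions $u\in K_o+V_1$ of $|\nabla u|^2=4u$ are the $K_y$.

Such a $u$ is nonnegative and proper. Where it is positive, $\sqrt u$ has unit gradient, so its gradient curves are geodesics. Following them backwards shows that $\sqrt u$ is the distance to the compact set $S=\{u=0\}$. It also shows that $x\mapsto\exp_x(-\nabla u/2)$ is a smooth retraction onto $S$. The image of a smooth retraction is a submanifold without boundary (Federer, 1969, 3.1.20). Being compact and contractible, $S$ is a point, which proves the claim.

The graph of $\Lambda$ is therefore the set of $(v,w)\in\mathbb R^n\times V_1$ for which $\nabla w(o)=v$ and $u=K_o+|v|^2-2w$ solves $|\nabla u|^2=4u$. These conditions are polynomial. □

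*Proof of Proposition 5.2.* (a) For a unit vector $v$, the Busemann function is

$$b_v=\lim_{t\to\infty}\left(t-dist(\cdot,\exp_otv)\right)=\lim_{t\to\infty}\Lambda(tv)/t .$$

The second limit holds in the finite-dimensional space $V$, so gradients converge too. Hence $b_v\in B$ and $\nabla b_v(o)=v$.

By (F1), we can write $\Lambda(s^{-k}v)=s^{-k}h(s)$ for small $s>0$, with $h$ analytic at $0$ and the integer $k\ge1$ minimal. The polynomial equations of the graph persist for small $s<0$, and hence so does this identity. If $k$ were even, $h$ would be even, contradicting minimality. Thus $k$ is odd, and letting $s\uparrow0$ gives

$$b_{-v}=-b_v .$$

Since $o$ was arbitrary, the two Busemann functions of any line lie in $V$ and sum to zero.

Now take $b\in B$, and let $\gamma$ be its gradient curve with $\gamma(0)=x$. As $b$ is 1-Lipschitz,

$$t-dist(y,\gamma(t))\le b(y)-b(x)\le dist(y,\gamma(-t))-t .$$

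The outer terms have the same limit, so $\nabla b(x)$ determines $b$. Every unit vector at $x$ occurs, by taking Busemann functions based at $x$ and subtracting constants. Since $B$ is compact, this continuous bijection is a homeomorphism.

(b) Each $b\in B$ is 1-Lipschitz, and by (a) one of them has slope one along the segment from $x$ to $y$. So $\Psi$ preserves distance, and its image is closed by completeness. By Proposition 5.1, every function in $V$ is semialgebraic in normal coordinates at $o$. Hence so is $\Psi$.

(c) Let $w\in E$ be the restriction of a functional $\ell$, and put $f=\ell\circ\Lambda$. Then

$$f_\infty(v)=\lim_{t\to\infty} f(tv)/t=|v|\,w(b_{v/|v|})$$

is continuous.

The graph of $\Lambda$ is a connected analytic manifold and an algebraic set. Its complexification is therefore irreducible of dimension $n$, and has no other real points. Over a generic real $v$, the fiber consists of the real point $\Lambda(v)$ and finitely many conjugate pairs.

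The product $\prod(s-\ell(z))$ over this fiber is a polynomial in $s$ with coefficients in $\mathbb R(v)$. For real $s$, it is a nonnegative multiple of $s-f(v)$. Clearing denominators by a square gives a nonzero real polynomial $F$ with $F(v,s)(s-f(v))\ge0$ everywhere. Its top homogeneous part satisfies

$$F_\infty(v,s)\,(s-f_\infty(v))\ge0 .$$

Write $F_\infty=s^jF_1$ with $F_1(\cdot,0)\not\equiv0$. Wherever $F_1(v,0)\neq0$, the inequality near $s=0$ shows that $f_\infty(v)=0$ if and only if $j$ is odd. So $f_\infty$ vanishes either everywhere or nowhere on this dense set, which proves (c). □

## 6 Geometry at Infinity

Let $X\subset E$ be closed and semialgebraic, and let $p\in X$. For each $z$, the distance from $z$ to $\lambda(X-p)$ is bounded and semialgebraic in $\lambda$. The sets $\lambda(X-p)$ therefore converge, in the sense of Kuratowski, both as $\lambda\to\infty$ and as $\lambda\to0$. The limits are closed semialgebraic cones, called the *tangent cone* at $p$ and the *asymptotic cone*.

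Let $X_\infty$ be the asymptotic cone of $\Psi(\mathcal M)$. Let $\mathcal C$ consist of $X_\infty$ and all its iterated tangent cones, with the distance $\|x-y\|$. Each $X\in\mathcal C$ is a limit of translated and dilated copies $\mathcal M_i\ni0$ of $\Psi(\mathcal M)$. Passing to the limit in lines and in determinants gives two properties:

- Any two points of $X$, equal or not, lie on a line in $X$.
- The kernel $K(x,y)=\|x-y\|^2$ has finite rank on $X$.

**Proposition 6.1** (Euclidean cones)**.** Every $X\in\mathcal C$ is isometric to $\mathbb R^n$.

The proof uses two lemmas. Write

$$L=\{x\in X:\|x\|=1\},\qquad A=\{a\in E:X+\mathbb Ra=X\}.$$

The set $A$ is a linear subspace contained in $X$.

**Lemma 6.2** (topology of the link)**.** The reduced mod 2 homology of $L$ injects, degree by degree, into that of $\mathbb S^{n-1}$. In particular, a Euclidean member of $\mathcal C$ has dimension $n$.

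**Lemma 6.3** (cosine law and splitting)**.** There is a function $c:L\times L\to[-1,1]$ with

$$\|sx-ty\|^2=s^2+t^2-2st\,c(x,y),\qquad s,t\ge0 .$$

Moreover, $A$ is Euclidean, and $X$ is the metric product of $A$ and a subcone $X'$.

### 6.1 Proofs

*Proof of Lemma 6.2.* The compact polyhedron $L$ is a retract of a neighborhood in $E$. Composing with radial projection gives a retraction $\rho$ onto $L$ from a neighborhood of $\{x\in X:\frac12\le\|x\|\le2\}$. For large $i$, this neighborhood contains the annulus $\{x\in\mathcal M_i:\frac12\le\|x\|\le2\}$. The exponential map identifies that annulus with $\mathbb S^{n-1}\times[\frac12,2]$.

Triangulate $L$ finely and send its vertices to nearby points of $\mathcal M_i$. All metric balls of $\mathcal M_i$ are contractible. We can therefore extend over successive skeleta, increasing the diameters of images of simplices by a bounded factor at each stage.

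For large $i$, this gives a map $h$ from $L$ into the annulus that moves points as little as we wish. The straight homotopy followed by $\rho$ joins $\rho\circ h$ to the identity. So $h$ is injective on homology. □

*Proof of Lemma 6.3.* For $x,y\in L$, define $\phi$ by

$$\phi(s/t)=\frac{s^2+t^2-\|sx-ty\|^2}{2st}.$$

The triangle inequality gives $|\phi|\le1$. Since $\phi$ is semialgebraic, it has limits at $0$ and $\infty$. The right side has finite rank, so $\phi(e^\tau)$ is an exponential polynomial by (F2). A bounded exponential polynomial with a limit at infinity is constant. This proves the cosine law.

Next let $z=x-y$ with $x,y\in X$, and let $a\in A$. By (F2), $t\mapsto\|z+ta\|^2$ is an exponential polynomial. Being semialgebraic, it is a polynomial, and its growth bounds the degree by two. The same holds on every affine line in $A$. Hence the norm on $A$ is Euclidean and

$$\|z+a\|^2=\|z\|^2+2\ell_z(a)+\|a\|^2$$

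with $\ell_z$ linear.

For unit $a$, we have $\ell_z(a)=\lim_{t\to\infty}(\|z+ta\|-t)$. The triangle inequality gives $\ell_x(a)\le\ell_{x-y}(a)+\ell_y(a)$. Applying this also to $-a$ gives $\ell_{x-y}=\ell_x-\ell_y$. It follows that $X=A\times X'$ isometrically, with $X'=\{x\in X:\ell_x=0\}$. □

*Proof of Proposition 6.1.* Suppose not, and choose a non-Euclidean $X\in\mathcal C$ with $\dim A$ maximal. For $p\in X\setminus A$, the tangent cone $C_p=\lim_{\lambda\to\infty}(X-\lambda p)$ is invariant under $A+\mathbb Rp$. It is therefore Euclidean, and of dimension $n$ by Lemma 6.2. Give $C_p$ the corresponding linear structure, with its vertex as origin.

**Differentials.** Let $y\neq p$, and let $x_\lambda\in X$ satisfy $\lambda(x_\lambda-p)\to z$. Then $\lambda(\|x_\lambda-y\|-\|p-y\|)$ converges to a one-sided derivative of the norm. This limit is a 1-Lipschitz function of $z\in C_p$. It has slope one along any blow-up of a line from $y$ through $p$. By (F4), it is linear with unit gradient.

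Thus every $u$ in $V_X=\operatorname{span}\{K_y:y\in X\}$ has a linear differential $du_p$ on $C_p$. Each $K_y$ satisfies (5.1) at all points of $X\setminus A$.

**Regularity outside $A$.** Define $\Phi:X\to V_X$ and $\beta$ as in Section 5.1. The map $\Phi$ is locally Lipschitz, and

$$\|x-y\|^2=-\tfrac12\,\beta(\Phi x-\Phi y,\Phi x-\Phi y) \tag{6.1}$$

shows that its inverse is Lipschitz. So $\Phi(X)$ is closed. For $p\notin A$, its tangent cone at $K_p$ contains the $n$-dimensional space $d\Phi_p(C_p)$.

Suppose $w\in V_X$ solves the linearization at $K_p$ of the equations (5.1), taken over $x\in X\setminus A$. Then $w(p)=0$. By the product structure, a line $\gamma$ with $\gamma(0)=p$ meets $A$ at most once. Elsewhere $t\,\partial_t(w\circ\gamma)=w\circ\gamma$, so by continuity $w(\gamma(t))/t$ is constant for $t>0$. If $dw_p=0$, this constant is zero. Such lines cover $X$, so $w=0$. The linearized equations thus have an $n$-dimensional solution space.

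By the implicit function theorem, $\Phi(X)$ lies near $K_p$ in an $n$-dimensional analytic submanifold. It fills a neighborhood of $K_p$ in that submanifold. Otherwise an open coordinate ball in the complement would touch $\Phi(X)$ near $K_p$, confining the tangent cone at the touching point to a half-space.

Hence $X\setminus A$ is an analytic manifold on which $K$ is analytic. Since $\Phi$ is locally Lipschitz, $-\beta/2$ restricts to a Riemannian metric there. By (6.1), this metric gives curves their original lengths. As $X$ is geodesic, it induces the original distance locally.

**The link.** Let $\Sigma=X'\cap L$, which is nonempty because $X\ne A$. It is a regular level set of the $A$-coordinates and $K_0$, and so a closed analytic manifold. The space $L$ is its $(\dim A)$-fold suspension. By Lemma 6.2, the reduced mod 2 homology of $\Sigma$ has total dimension at most one. This leaves three cases.

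If $\Sigma$ is one point, then $X$ is a half-space, and some pairs of points lie on no line. If $\Sigma$ is two points, then the geodesic space $X'$ is a line, and $X$ is Euclidean.

Otherwise $\Sigma$ is a connected mod 2 homology sphere of positive dimension. Fix $\sigma\in\Sigma$ and write $c=c(\sigma,\cdot)$. This function is analytic and equals $1$ only at $\sigma$. Along $\Sigma$, equation (5.1) for $K_\sigma$ reads $(2-2c)^2+4|\nabla^\Sigma c|^2=4(2-2c)$, that is,

$$|\nabla^\Sigma c|^2=1-c^2 .$$

Following gradient curves gives $\arccos c=dist_\Sigma(\sigma,\cdot)$ on $\{c>-1\}$. This set is dense by analyticity, so the identity holds everywhere. Along any unit speed geodesic from $\sigma$, we have $c=\cos t$ for small $t$, and hence for all $t$.

The injectivity radius and diameter of $\Sigma$ therefore both equal $\pi$. By (F3), $\Sigma$ is a unit sphere. By Lemma 6.3, $X$ is Euclidean. Each case gives a contradiction. □

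## 7 Decay of the Volume Excess

Proposition 6.1 gives no pointwise decay of curvature, so we finish with integral estimates. Below, $C$ denotes constants independent of $R\ge1$, and $D_R\subset\mathbb R^n$ is the ball of radius $R$ about the origin.

For a map $P:\mathcal M\to\mathbb R^n$, put $\mathcal M_R=P^{-1}(D_R)$ and

$$\Pi_i=(-1)^{i-1}dP_1\wedge\dots\wedge\widehat{dP_i}\wedge\dots\wedge dP_n .$$

**Proposition 7.1** (coordinates from infinity)**.** There are an inner product on $E$, an orthogonal splitting $E=\mathbb R^n\oplus W$ and an orientation of $\mathcal M$ for which $\Psi=(P,e)$ and $J=\det dP$ have the following properties.

(a) The map $P$ is proper of degree $\pm1$, and $\operatorname{vol}\mathcal M_R\le CR^n$. For some $\alpha\in(0,1)$, we have $|e|\le CR^\alpha$ on $\mathcal M_R$.

(b) We have $|dP|^2+|de|^2=n$ and $|J|\le1-|de|^2/n$.

(c) We have $(1-J)\operatorname{vol}=\Psi^*\omega_2$, where $\omega_2$ is a constant $n$-form each of whose terms has at least two factors from $W^*$.

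(d) There are linear maps $\mathcal L_1,\dots,\mathcal L_n$ from $W$ to a finite-dimensional space such that $\sum k_i\mathcal L_i$ is injective for every real $k\neq0$, and

$$\Big|\sum_i\mathcal L_i\,de\wedge\Pi_i\Big|\le C(1-J).$$

Define the *volume excess*

$$\mathcal E(R)=\int_{\mathcal M_R}(1-J).$$

By (b), it is nonnegative and nondecreasing.

**Proposition 7.2** (improvement of growth)**.** We have $\mathcal E(R)=O(R^{n-2+2\alpha})$. If $\mathcal E(R)=O(R^a)$ with $0\le a<n$, then $\mathcal E(R)=O(R^{a-(1-\alpha)})$.

### 7.1 Proofs

*Proof of Proposition 7.1.* Let $\iota:\mathbb R^n\to X_\infty$ be an isometry fixing the origin. Evaluation at $b\in B$ is 1-Lipschitz on $X_\infty$. It has slope one along the blow-down of the gradient curve of $b$ through $o$. By (F4), $\iota(p)(b)=\xi(b)\cdot p$ for a unit vector $\xi(b)$.

So $\iota$ is linear, and $X_\infty$ is spanned by the components $\xi_1,\dots,\xi_n\in E$. The semialgebraic map $\xi:B\to\mathbb S^{n-1}$ is onto, because $\|\iota(p)\|=|p|$ and $B=-B$.

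For $x=\exp_o(rv)$ with $|v|=1$, we have $\Psi(x)=\iota(p)+o(r)$ for some $p$ with $|p|=r+o(r)$. Evaluating at $b_v$ gives $\xi(b_v)\cdot p=r+o(r)$. Therefore

$$\Psi(\exp_orv)=r\,\iota(\xi(b_v))+o(r)\quad\text{uniformly in }v. \tag{7.1}$$

The fibers of $\xi$ are connected. Indeed, if $\xi(b_v)=\xi(b_{v'})$, the segment from $\exp_orv$ to $\exp_orv'$ has length $o(r)$. By (7.1), the directions $v''$ of its points satisfy $\xi(b_{v''})=\xi(b_v)+o(1)$. A Hausdorff limit of these arcs of directions connects $v$ to $v'$ within the fiber.

By (F1), generic fibers are finite, and hence single points. So $\xi$ is a homeomorphism over a dense open semialgebraic set $\Omega\subset\mathbb S^{n-1}$, and it has degree $\pm1$.

Regard elements of $E$ as bounded functions on $\Omega$. With $\nu$ the uniform probability measure on the sphere, set

$$\langle w,w'\rangle=n\int_\Omega ww'\,d\nu .$$

This form is positive definite by Proposition 5.2(c), and the $\xi_i$ are orthonormal. Let $W$ be their orthogonal complement, and write $\Psi=\sum P_i\xi_i+e$.

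(a) By (7.1), $P$ is proper of degree $\pm1$, and $\sup_{\mathcal M_R}|e|=o(R)$. This supremum is semialgebraic in $R$, so it is $O(R^\alpha)$ for some $\alpha\in(0,1)$. The volume bound follows from (F1), since $\Psi$ is a bi-Lipschitz embedding.

(b) Integrating $|\nabla b|^2=1$ over $\Omega$ gives the identity. The arithmetic–geometric mean inequality gives $|J|\le(|dP|^2/n)^{n/2}\le|dP|^2/n$.

(c) Orient $B$ so that $\xi$ has degree one. By (F1), its fundamental class is represented by a $C^1$ cycle. Define

$$\omega(w_1,\dots,w_n)=\frac1{|D_1|}\int_Bw_1\,dw_2\wedge\dots\wedge dw_n,\qquad w_i\in E .$$

This form is alternating by Stokes' theorem. If $(w_1,\dots,w_n)$ maps $B$ into the unit sphere, the value of $\omega$ is the degree of that map. By Proposition 5.2(a), $\Psi^*\omega$ is therefore $\pm1$ on orthonormal frames. Orient $\mathcal M$ so that $\Psi^*\omega=\operatorname{vol}$.

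Changing variables by $\xi$ gives

$$\omega(w,\xi_2,\dots,\xi_n)=\langle w,\xi_1\rangle .$$

The part of $B$ over the complement of $\Omega$ contributes nothing, because its image has dimension less than $n-1$. The analogous formula holds in every slot. Thus $\omega$ equals $1$ on $(\xi_1,\dots,\xi_n)$, and it vanishes when exactly one entry is replaced by an element of $W$. Take $\omega_2=\omega-dp_1\wedge\dots\wedge dp_n$.

(d) Let $\mathcal L_iw$ be the class of the function $\xi_iw$ on $\Omega$, modulo quadratic forms in $\xi$. Suppose $(k\cdot\xi)w=Q(\xi)$ for a quadratic form $Q$ and a real $k\neq0$. Since $w$ is bounded, $Q$ vanishes on $k^\perp$, so it is divisible by $k\cdot\xi$. Then $w$ is linear in $\xi$, and $w\in W$ forces $w=0$. This proves injectivity.

The inequality is immediate where $J<\frac12$, because $d\Psi$ is bounded. Where $J\ge\frac12$, use $P$ as a local chart. Its differential and the inverse of its differential are uniformly bounded there. In this chart, $|\nabla b|^2=1$ reads

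$$G^{ij}(\xi_i+\partial_ie)(\xi_j+\partial_je)=|\xi|^2\quad\text{on }\Omega .$$

This gives first $G^{ij}-\delta^{ij}=O(|de|)$, and then

$$2\sum_i\xi_i\partial_ie+(G^{ij}-\delta^{ij})\xi_i\xi_j=O(|de|^2).$$

So $\sum\mathcal L_i\partial_ie=O(|de|^2)$, and (b) completes the proof. □

*Proof of Proposition 7.2.*

**An energy inequality.** Let $\chi_R$ be a cutoff equal to $1$ on $D_R$ and supported in $D_{2R}$, with $|\nabla\chi_R|\le C/R$. Put $\chi=\chi_R\circ P$. For any constant $e_0\in W$, part (c) and Stokes' theorem give

$$\int\chi^2(1-J)\le\frac CR\int\chi\,|e-e_0|\,|de| .$$

By (b) and the Cauchy–Schwarz inequality,

$$\mathcal E(R)\le\frac C{R^2}\int_{\mathcal M_{2R}}|e-e_0|^2. \tag{7.2}$$

Taking $e_0=0$ and using (a) proves the first assertion. Also,

$$\deg P\cdot|D_R|=\operatorname{vol}\mathcal M_R-\mathcal E(R)\ge-o(R^n),$$

so $\deg P=1$.

**Transfer to $\mathbb R^n$.** For a regular value $p$, let $N_\pm(p)$ count the preimages with $\pm J>0$. Then $N_+=1+N_-$, and the area formula gives $\int_{D_R}N_-\le\mathcal E(R)$.

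Call $x$ *good* if $J(x)\ge\frac12$ and $x$ is the only preimage of $P(x)$. Within $\mathcal M_R$, the set $\{J<\frac12\}$ has volume at most $2\mathcal E(R)$. The other points that are not good have volume at most

$$2\int_{D_R\cap\{N_-\ge1\}}N_+\le4\mathcal E(R).$$

Therefore

$$\operatorname{vol}\{x\in\mathcal M_R:x\text{ is not good}\}\le6\,\mathcal E(R). \tag{7.3}$$

Define, almost everywhere,

$$\bar e(p)=\sum_{P(x)=p}\operatorname{sgn}J(x)\,e(x).$$

Then $e=\bar e\circ P$ at good points, and $\int_{D_R}|\bar e|\le CR^{n+\alpha}$. For a test function $\varphi$, the area formula and Stokes' theorem give

$$\int\bar e\,\partial_i\varphi=\int_{\mathcal M}e\,d(\varphi\circ P)\wedge\Pi_i=-\int_{\mathcal M}(\varphi\circ P)\,de\wedge\Pi_i .$$

Put $\mathcal L=\sum\mathcal L_i\partial_i$. By (d), the distribution $\mu=\mathcal L\bar e$ is a measure satisfying

$$|\mu|(D_R)\le C\,\mathcal E(R). \tag{7.4}$$

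**A linear estimate.** The symbol of $\mathcal L$ is injective, so it has a smooth left inverse that is homogeneous of degree $-1$. Since $n\ge2$, the inverse Fourier transform $\Theta$ of this left inverse is homogeneous of degree $1-n$ and smooth away from $0$. Every compactly supported $W$-valued distribution $f$ satisfies $f=\Theta*\mathcal Lf$.

Assume $\mathcal E(R)=O(R^a)$ with $0\le a<n$. Apply the last identity to $\chi_\rho\bar e$, with $\rho>2R$. On $D_R$,

$$\bar e=\Theta*(\mathbf 1_{D_{2R}}\mu)+\Theta*(\mathbf 1_{D_{2R}^c}\chi_\rho\mu)+\Theta*\Big(\sum_i\partial_i\chi_\rho\,\mathcal L_i\bar e\Big).$$

We bound the three terms using (7.4) and the bound on $\int|\bar e|$.

- The first has $L^1(D_R)$ norm at most $CR^{a+1}$.
- The second has gradient at most $C\sum_{j\ge1}(2^jR)^{a-n}\le CR^{a-n}$ on $D_R$.
- The third has gradient at most $C\rho^{\alpha-1}$ on $D_R$, which tends to zero as $\rho\to\infty$.

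Let $e_0$ be the mean of $\bar e$ over $D_R$. It follows that

$$\int_{D_R}|\bar e-e_0|\le CR^{a+1},\qquad |e_0|\le CR^\alpha .$$

**Return to $\mathcal M$.** Change variables on the good set, and use (7.3) on its complement. This gives

$$\int_{\mathcal M_R}|e-e_0|\le CR^{a+1}+CR^{a+\alpha}\le CR^{a+1}.$$

Since $|e-e_0|\le CR^\alpha$ on $\mathcal M_R$, inequality (7.2) yields

$$\mathcal E(R/2)\le CR^{-2}\,R^\alpha\,R^{a+1}=CR^{a-(1-\alpha)} .$$

This is the second assertion. □

*Proof of Theorem 3.1.* On a flat manifold, $dist^2=|x|^2+|y|^2-2x\cdot y$ locally, and this has rank $n+2$.

Conversely, pass to the universal cover. Finitely many applications of Proposition 7.2 give $\mathcal E(R)=O(R^a)$ with $a<0$. Since $\mathcal E$ is nonnegative and nondecreasing, it vanishes, so $J\equiv1$. Proposition 7.1(b) now gives $de=0$ and $|dP|^2=n$. Equality holds in the arithmetic–geometric mean inequality, so $dP$ is orthogonal everywhere. Thus $P$ is a local isometry, and $\mathcal M$ is flat. □

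*Proof of Corollary 3.2.* The determinant is analytic on $U^{2k}$. If it vanished on a set of positive measure, it would vanish identically. It would then vanish on every small ball meeting $U$, and by connectedness on every small ball. So $K$ would have rank less than $k$ near every point, contradicting Theorem 3.1. □

## References

Anselone, P. M. and J. Korevaar (1964). Translation invariant subspaces of finite dimension. *Proceedings of the American Mathematical Society 15*, 747–752.

Balov, N. H. (2008). On the stochastic rank of metric functions. arXiv:0810.5549.

Bangert, V. and P. Emmerich (2013). Area growth and rigidity of surfaces without conjugate points. *Journal of Differential Geometry 94*, 367–385.

Besse, A. L. (1978). *Manifolds All of Whose Geodesics Are Closed.* Springer.

Bochnak, J., M. Coste, and M.-F. Roy (1998). *Real Algebraic Geometry.* Springer.

Burago, D. and S. Ivanov (1994). Riemannian tori without conjugate points are flat. *Geometric and Functional Analysis 4*, 259–269.

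Burago, D. and S. Ivanov (2010). Boundary rigidity and filling volume minimality of metrics close to a flat one. *Annals of Mathematics 171*, 1183–1211.

Croke, C. B. (1991). Rigidity and the distance between boundary points. *Journal of Differential Geometry 33*, 445–464.

Federer, H. (1969). *Geometric Measure Theory.* Springer.

Federer, H. (1970). The singular sets of area minimizing rectifiable currents with codimension one and of area minimizing flat chains modulo two with arbitrary codimension. *Bulletin of the American Mathematical Society 76*, 767–771.

Feragen, A., F. Lauze, and S. Hauberg (2015). Geodesic exponential kernels: When curvature and linearity conflict. In *CVPR*. arXiv:1411.0296.

Guillarmou, C., M. Mazzucchelli, and L. Tzou (2019). Asymptotically Euclidean metrics without conjugate points are flat. arXiv:1909.01488.

Ivanov, S. (2002). On two-dimensional minimal fillings. *St. Petersburg Mathematical Journal 13*, 17–25.

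Jayasumana, S., R. Hartley, M. Salzmann, H. Li, and M. Harandi (2015). Kernel methods on Riemannian manifolds with Gaussian RBF kernels. *IEEE Transactions on Pattern Analysis and Machine Intelligence 37*. arXiv:1412.0265.

McKay, B. (2013). Summary of progress on the Blaschke conjecture. arXiv:1309.1326.

Ohmoto, T. and M. Shiota (2017). $C^1$-triangulations of semialgebraic sets. *Journal of Topology 10*, 765–775.

Qiu, J. and X. Dai (2023). Estimating Riemannian metric with noise-contaminated intrinsic distance (with supplement). In *Advances in Neural Information Processing Systems 36*.

Ranjan, A. and H. Shah (2002). Harmonic manifolds with minimal horospheres. *Journal of Geometric Analysis 12*, 683–694.

Yang, C. T. (1980). Odd-dimensional Wiedersehen manifolds are spheres. *Journal of Differential Geometry 15*, 91–96.

Yomdin, Y. and G. Comte (2004). *Tame Geometry with Application in Smooth Analysis.* Springer.
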